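\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cnd}{\,|\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NL}{{N_{\mathrm{L}}}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\zh}{\hat{\bm{z}}}
\newcommand{\mg}{\bm{\Gamma}}
\newcommand{\mut}{\bm{\mu}_{\bm{\theta}}}
\newcommand{\muf}{\bm{\mu}_{\bm{\phi}}}
\newcommand{\ct}{\bm{C}_{\bm{\theta}}}
\newcommand{\tth}{t_{\bm{\theta}}}
\newcommand{\hvae}{\hat{\bm{h}}_{\mathrm{VAE}}}
\newcommand{\post}{{p_{\bm{\theta}}(\bm{z}|\bm{y})}}

\begin{document}

\title{A Short Proof of the MAP-VAE Error Bound\\ via the Orthogonality Principle}
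\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This manuscript gives a short proof of a theorem of Baur, Fesl, and Utschick, which bounds the expected distance between the conditional mean estimator and an estimator parameterized by a variational autoencoder. The original argument writes the conditional mean as a mixture of linear filters and expands their matrix inverses. We work instead with the residual that the true signal leaves in the estimator's normal equation. This residual contains no inverse and inherits Lipschitz continuity directly from the decoder. At the true latent vector, its conditional mean vanishes by a one-line covariance computation. The bound then follows from the Cauchy--Schwarz inequality, with the original constants and no additional assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative models supply the prior that a Bayesian estimator needs when only samples of the signal are available. Conditionally Gaussian (CG) models are especially convenient because estimation in Gaussian noise becomes a linear problem once their latent variable is known. The Gaussian mixture model has a discrete latent variable and is used in this way in~\cite{Koller2022}. The variational autoencoder (VAE)~\cite{Kingma2014,Rezende2014} has a continuous one, so its conditional mean estimator (CME) involves an integral that generally has no closed form.

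The estimator of~\cite{Baur2022,Baur2024} avoids this integral. It takes the encoder's maximum a posteriori (MAP) estimate of the latent vector and applies the linear minimum mean squared error (LMMSE) filter that the decoder assigns to it. This MAP-VAE estimator is extended to underdetermined systems in~\cite{BaurUD}. Its theoretical justification is~\cite[Theorem~1]{Baur2024}, which bounds its expected distance to the CME by the Lipschitz constants of the decoder and the first two moments of the latent posterior. To our knowledge, the proof in~\cite[Appendices~A and~B]{Baur2024} is the only one in the literature. A related question, the loss from inserting an estimated channel gain into a scalar CME, is treated through Fisher information in~\cite{Fozunbal2010}.

We revisit the theorem of~\cite{Baur2024} and make the following \textit{contributions}:
\begin{itemize}
\item We prove the full theorem without computing a conditional distribution of the signal and without comparing two matrix inverses. The only fact needed about Gaussian distributions is that uncorrelated, jointly Gaussian vectors are independent.
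\item We show by an example that the posterior variance in the bound must be averaged over the observation. This average is not written out in~\cite{Baur2024}.
\end{itemize}

The tools are classical. Checking that an error is uncorrelated with the observation is the orthogonality principle~\cite[Ch.~12]{Kay1993}, and passing from there to independence is a textbook route to Gaussian conditioning. Bounding an error by a residual is standard in numerical linear algebra~\cite[Ch.~7]{Higham2002}. Normal equations are also used to compare two Gaussian posterior means in~\cite[Proposition~9]{Xiao2026}. What shortens the present argument is that the residual is evaluated at the unobserved signal itself.

Section~\ref{sec:prelim} fixes the model and the estimator. Section~\ref{sec:main} introduces the residual, states the theorem, and compares the two proofs. Section~\ref{sec:example} contains the example, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

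\textit{Notation}: The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $(\cdot)^{\mathrm H}$ for the conjugate transpose. We write $\mathcal{N}_\CC(\bm{\mu},\bm{C})$ for the complex Gaussian distribution that is circularly symmetric about $\bm{\mu}$ and has the possibly singular covariance $\bm{C}$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Signal Model and Problem Formulation}

A signal $\vh\in\CC^N$ is to be estimated from
\begin{equation}
\vy=\vh+\vn,\qquad \vn\sim\mathcal{N}_\CC(\bm{0},\varsigma^2\eye),\quad \varsigma>0.
\label{eq:system}
\end{equation}
It follows the CG model
\begin{equation}
\vh\cnd\vz\sim\mathcal{N}_\CC(\mut(\vz),\ct(\vz))
\label{eq:cg}
\end{equation}
with a latent vector $\vz\in\RR^\NL$, and $\vn$ is independent of $(\vz,\vh)$. In~\cite{Baur2024}, $\vz$ is standard Gaussian. We only use $\E[\|\vz\|^2]<\infty$.

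All expectations refer to this joint distribution, and the CME is $\E[\vh\cnd\vy]$. This is the setting of~\cite[Theorem~1]{Baur2024}, whose hypotheses identify the data distribution with the model. The mean and covariance of $\vz$ given $\vy$ are denoted by $\bm{\mu}_\post$ and $\bm{C}_\post$.

\subsection{The MAP-VAE Estimator}

The decoder of the VAE consists of the maps $\mut$ and $\ct$, the latter taking positive semi-definite values. For $\va\in\RR^\NL$, define
\begin{align}
\mg(\va)&=\ct(\va)+\varsigma^2\eye,\\
\tth(\va,\vy)&=\mut(\va)+\ct(\va)\mg(\va)^{-1}(\vy-\mut(\va)).
\label{eq:t}
\end{align}
The encoder mean $\muf$ may be any measurable map from $\CC^N$ to $\RR^\NL$. The MAP-VAE estimator is
\begin{equation}
\hvae(\vy)=\tth(\zh,\vy),\qquad \zh=\muf(\vy).
\label{eq:estimator}
\end{equation}
Although~\eqref{eq:t} is the conditional LMMSE formula, it serves here only as a definition.

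\section{Analysis of the VAE-Parameterized Estimator}
\label{sec:main}

\subsection{Residual of the Normal Equation}

Since $\mg(\va)$ commutes with $\ct(\va)$, multiplying~\eqref{eq:t} by $\mg(\va)$ gives the normal equation
\begin{equation}
\mg(\va)\,\tth(\va,\vy)=\varsigma^2\mut(\va)+\ct(\va)\vy.
\end{equation}
We subtract it from $\mg(\va)\vh$ and use $\vy-\vh=\vn$. The result is the residual of the true signal,
\begin{equation}
\begin{aligned}
\vr(\va)&:=\mg(\va)\bigl(\vh-\tth(\va,\vy)\bigr)\\
&\phantom{:}=\varsigma^2\bigl(\vh-\mut(\va)\bigr)-\ct(\va)\vn.
\end{aligned}
\label{eq:residual}
\end{equation}
The first line ties $\vr(\zh)$ to the estimation error. The second line is affine in the decoder outputs, which makes it easy to compare $\vr(\zh)$ with $\vr(\vz)$.

\subsection{Distance to the Conditional Mean Estimator}

The bound involves the average posterior variance and the mean squared encoder offset,
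\begin{equation}
V=\E\bigl[\tr(\bm{C}_\post)\bigr],\quad
B=\E\bigl[\|\bm{\mu}_\post-\zh\|^2\bigr].
\label{eq:VB}
\end{equation}
We allow $B=\infty$, with the convention $0\cdot\infty=0$.

\begin{theorem}[Baur, Fesl, and Utschick~\cite{Baur2024}]
\label{thm:main}
Let~\eqref{eq:system} and~\eqref{eq:cg} hold, and suppose that, for all $\va,\vb\in\RR^\NL$,
\begin{equation}
\begin{aligned}
\|\mut(\va)-\mut(\vb)\|&\leq L_1\|\va-\vb\|,\\
\|\ct(\va)-\ct(\vb)\|&\leq L_2\|\va-\vb\|.
\end{aligned}
\label{eq:lipschitz}
\end{equation}
Write $\xi_{\min}(\vy)$ for the smallest eigenvalue of $\ct(\zh)$, and set
\begin{equation}
C_1=\sqrt{\E\left[\frac{\varsigma^4}{(\xi_{\min}(\vy)+\varsigma^2)^2}\right]},\qquad
C_2=\sqrt{\frac{N}{\varsigma^2}}.
\label{eq:constants}
\end{equation}
Then the gap $\ve=\E[\vh\cnd\vy]-\hvae(\vy)$ satisfies
\begin{align}
\E[\|\ve\|]&\leq(C_1L_1+C_2L_2)\sqrt{V+B}
\label{eq:bound1}\\
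&\leq(C_1L_1+C_2L_2)\bigl(\sqrt{V}+\sqrt{B}\bigr).
\label{eq:bound2}
\end{align}
\end{theorem}
\textit{Proof:} See the Appendix.

\subsubsection{Relation to the Original Statement}
Inequality~\eqref{eq:bound2} is~\cite[Eq.~(25)]{Baur2024}. There, $\tr(\bm{C}_\post)$ is printed without an expectation and handled as a constant. Whenever it is constant, it equals $V$. In general, it depends on $\vy$, and $V$ is the quantity that the original proof produces. Section~\ref{sec:example} shows that the inequality can fail without the average. The slightly sharper form~\eqref{eq:bound1} is implicit in the original proof, before its last triangle inequality.

\subsubsection{Comparison with the Original Proof}
Before any norm is estimated, the argument in~\cite{Baur2024} takes four steps:
\begin{itemize}
\item It derives $\E[\vh\cnd\vz,\vy]=\tth(\vz,\vy)$ from a joint Gaussian density and the matrix inversion lemma.
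\item It expands $\ct(\vz)\mg(\vz)^{-1}$ about $\zh$ with the push-through identity and the inversion lemma.
\item It inserts the expansion into the posterior average of $\tth(\vz,\vy)$ and separates $\hvae(\vy)$ from two remainders.
\item It identifies a factor of one remainder as $\E[\vn\cnd\vy,\vz]$, which later calls for an additional use of Jensen's inequality.
\end{itemize}
Here, these steps are replaced by~\eqref{eq:residual} and the covariance computation~\eqref{eq:cov}. The noise is present in~\eqref{eq:residual} from the start and need not be recovered from a product of matrices. The resulting identity~\eqref{eq:gap} is equivalent to the error decomposition in~\cite{Baur2024}, and the closing estimates are of the same kind as there. This is why the constants agree.

\subsubsection{Other Encoder Inputs}
The proof also covers a latent estimate $\zh$ that is not a function of $\vy$, such as $\zh=\muf(\vh)$ in the VAE-genie variant of~\cite{Baur2024}. Both sides of~\eqref{eq:bound1} depend on $\zh$ only through the joint distribution of $(\vy,\zh)$. We may therefore redraw $\zh$ from its conditional distribution given $\vy$, conditionally independently of $(\vz,\vh)$. Conditioning on $(\vy,\zh)$ then gives the same distribution of $(\vz,\vh,\vn)$ as conditioning on $\vy$, and the Appendix applies with $(\vy,\zh)$ as the conditioning variable.

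\section{Example: A Symmetric Decoder}
\label{sec:example}

Take $N=\NL=1$, $\varsigma=1$, a standard Gaussian $z$, and
\begin{equation}
\mu_{\bm{\theta}}(z)=-|z|,\qquad C_{\bm{\theta}}(z)=1,\qquad \mu_{\bm{\phi}}(y)=0.
\end{equation}
Then $L_1=1$, $L_2=0$, and $C_1=1/2$. Identity~\eqref{eq:gap} gives $e=-\E[\,|z|\cnd y]/2$, so that
\begin{equation}
\E[|e|]=\tfrac12\E[|z|]=1/\sqrt{2\pi}\approx0.399.
\label{eq:example}
\end{equation}
Let $u$ be the real part of $y$. Since $y\cnd z\sim\mathcal{N}_\CC(-|z|,2)$, the posterior density of $z$ is proportional to $\exp(-z^2-u|z|)$. It is even, hence $B=0$ and $V=\E[z^2]=1$. Theorem~\ref{thm:main} thus bounds~\eqref{eq:example} by $1/2$.

Now let $v(u)$ be the posterior variance for a single observation. For $u>0$, the substitution $x=uz$ and dominated convergence give
\begin{equation}
u^2v(u)=\frac{\int_\RR x^2\exp(-x^2/u^2-|x|)\,\mathrm{d}x}{\int_\RR \exp(-x^2/u^2-|x|)\,\mathrm{d}x}\longrightarrow2
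\end{equation}
as $u\to\infty$. With $v(u)$ in place of $V$, the right-hand side of~\eqref{eq:bound2} would be $\sqrt{v(u)}/2$. This is smaller than~\eqref{eq:example} for all sufficiently large $u$, an event of positive probability. The average in~\eqref{eq:VB} therefore cannot be dropped.

\section{Conclusion}
\label{sec:conclusion}

The MAP-VAE error bound of~\cite{Baur2024} follows from two properties of the residual~\eqref{eq:residual}: it is Lipschitz in the latent argument, and its conditional mean vanishes at the true latent vector. Neither property needs an invertible decoder covariance or a Gaussian latent prior. Like the original theorem, the result concerns the denoising model~\eqref{eq:system}. Wide observation matrices and a mismatch between the model and the data are not addressed here.

\appendix[Proof of Theorem~\ref{thm:main}]

\begin{proof}
By~\eqref{eq:lipschitz}, the decoder outputs grow at most linearly, so $\vh$ and $\vr(\vz)$ are integrable.

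Given $\vz$, the vectors $\vr(\vz)$ and $\vy-\mut(\vz)$ are complex-linear functions of the independent, zero-mean Gaussian vectors $\vh-\mut(\vz)$ and $\vn$, see~\eqref{eq:residual}. They are therefore jointly circularly symmetric Gaussian, with cross-covariance
\begin{equation}
\E\bigl[\vr(\vz)(\vy-\mut(\vz))^{\mathrm H}\cnd\vz\bigr]
=\varsigma^2\ct(\vz)-\ct(\vz)\varsigma^2=\bm{0}.
\label{eq:cov}
\end{equation}
Hence, given $\vz$, the residual $\vr(\vz)$ has mean zero and is independent of $\vy$. It follows that $\E[\vr(\vz)\cnd\vy]=\bm{0}$.

Because $\zh$ is a function of $\vy$, the two lines of~\eqref{eq:residual} now give
\begin{equation}
\begin{aligned}
\mg(\zh)\,\ve&=\E[\vr(\zh)-\vr(\vz)\cnd\vy]\\
&=\E\bigl[\varsigma^2(\mut(\vz)-\mut(\zh))\\
&\qquad\quad+(\ct(\vz)-\ct(\zh))\,\vn\,\big|\,\vy\bigr].
\end{aligned}
\label{eq:gap}
\end{equation}
Put $d=\|\vz-\zh\|$. The Hermitian matrix $\mg(\zh)$ has smallest eigenvalue $\xi_{\min}(\vy)+\varsigma^2\geq\varsigma^2$, so~\eqref{eq:lipschitz} implies
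\begin{equation}
\|\ve\|\leq\E\left[\frac{L_1\varsigma^2}{\xi_{\min}(\vy)+\varsigma^2}\,d+\frac{L_2\|\vn\|}{\varsigma^2}\,d\;\middle|\;\vy\right].
\end{equation}
Take expectations and apply the Cauchy--Schwarz inequality to each summand. With $\E[\|\vn\|^2]=N\varsigma^2$, this yields
\begin{equation}
\E[\|\ve\|]\leq(C_1L_1+C_2L_2)\sqrt{\E[d^2]}.
\end{equation}
Finally, $\E[d^2\cnd\vy]=\tr(\bm{C}_\post)+\|\bm{\mu}_\post-\zh\|^2$, and so $\E[d^2]=V+B$. This proves~\eqref{eq:bound1}, and~\eqref{eq:bound2} follows from $\sqrt{V+B}\leq\sqrt{V}+\sqrt{B}$.
\end{proof}

\end{document}
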